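# The best global rate of variable bandwidth kernel regression estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the Nadaraya–Watson estimator can become when every observation receives its own bandwidth. Suppose that the regression function is smooth, has nondegenerate critical points, and has a unique global maximum or minimum inside the interval of estimation. Then the smallest mean integrated squared error over all ideal choices of the $n$ bandwidths has exact order $n^{-15/16}$. We construct a true estimator, with bandwidths obtained by sample splitting, which attains the minimax rate $n^{-2\beta/(2\beta+1)}$ across the critical points for every smoothness $2<\beta\le 15/2$. No ideal or sample splitting estimator does so for $\beta>15/2$. The design density need not be smooth. We also show that the ideal clipped square root law, whose bias is of fourth order away from critical points, does not improve the global rate $n^{-4/5}$.

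## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. pairs of real random variables with
$$Y_i=r(X_i)+\varepsilon_i .$$
The errors are independent of the design points and have mean zero and variance $\sigma^2\in(0,\infty)$. The density of $X_1$ is $f$. For a kernel $K\ge0$ write $K_v(x)=K(x/v)/v$ and $K_\infty=0$. Given $\mathbf h=(h_1,\dots,h_n)\in(0,\infty]^n$, the variable bandwidth kernel regression estimator is
$$\hat r(t;\mathbf h)=\sum_{i=1}^n p_i(t)Y_i,\qquad p_i(t)=\frac{K_{h_i}(t-X_i)}{\sum_jK_{h_j}(t-X_j)},\tag{1.1}$$
with $0/0=0$. Equal bandwidths give the estimator of Nadaraya [9] and Watson [15]. Its mean integrated squared error (MISE) is in general of order $n^{-4/5}$ at best, however smooth $r$ is. The minimax rate for smoothness $\beta$ is $n^{-2\beta/(2\beta+1)}$ (Stone [12]).

Variable bandwidths are a way to narrow such a gap without using negative weights. In density estimation, Abramson [1] found that bandwidths $h/f^{1/2}(X_i)$ cancel the bias term of order $h^2$. Terrell and Scott [13] showed that observations with very large bandwidths can spoil this cancellation from a distance. The bandwidths are therefore clipped; see McKay [7] and Giné and Sang [4]. Hall [5] obtained a regression version with different bandwidths in the numerator and the denominator, so that the weights do not sum to one.

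Nakarmi, Sang and Ge [10] found the law that belongs to (1.1). Their ideal bandwidths are
$$h_i=h/\alpha\big(f(X_i)|r'(X_i)|^{1/2}\big),\tag{1.2}$$
where $\alpha$ is a square root clipped from below. With five derivatives of $f$ and six of $r$, they obtain a bias of order $h^4$ and a mean squared error of order $n^{-8/9}$ where $f|r'|^{1/2}$ exceeds a threshold. This excludes every peak and trough of the curve, and they report that the estimator does less well near horizontal tangents.

In this paper we ask what variable bandwidths can achieve on the whole curve. We answer this for all choices of $\mathbf h$ at once.

* One nondegenerate global extremum removes the gain in rate. The MISE of (1.2) is then at least $cn^{-4/5}$. No slowly varying bandwidth function gains more than a logarithmic factor.
* The gain can be recovered, and exceeded, by a different kind of rule. A few observations next to each extremum receive bandwidths as large as a constant. The long range effect that clipping suppresses is used to cancel the bias of the other observations. This gives the minimax rate up to smoothness $15/2$.
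* Nothing better is possible. Even for a known parabola, no choice of $\mathbf h$ based on the design gives an error of smaller order than $n^{-15/16}$.

Other work on variable bandwidths in regression includes Müller and Stadtmüller [8], where the bandwidth depends on $t$, and Fan and Gijbels [3] for local linear smoothers. For densities, Hall [6] showed that the tails can dominate the MISE of Abramson's estimator. Sain and Scott [11] used large bandwidths depending on $t$ to cancel the bias at $t$. Devroye and Lugosi [2] proved that location dependent bandwidths cannot be tuned optimally for all densities. We know of no earlier determination of the best global rate of (1.1) in the presence of an extremum.

The results are stated in Section 2. Section 3 explains the exponent through an example, Section 4 is a short conclusion, and Section 5 contains the proofs.

## 2 Main results

Let $S$ be a compact interval and $I$ a compact interval in its interior. Put
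$$e(t)=\Big(\sum_ip_i(t)r(X_i)-r(t)\Big)^2+\sigma^2\sum_ip_i^2(t),$$
$$R_n(\mathbf h;r)=\int_Ie(t)\,dt,\qquad R_n^*(r)=\inf_{\mathbf h}R_n(\mathbf h;r).$$
The infimum can be taken over rational or infinite $h_i$, so it is measurable. It is the conditional error of the best *ideal* estimator, whose bandwidths may depend on $r$, $f$, $\sigma$ and all the design points.

Borrowing a term from [14], we call a random $\mathbf h$ *honest* if, given the design and $\mathbf h$, the errors $\varepsilon_i$ with $h_i<\infty$ are still i.i.d. with their original law. Ideal bandwidths are honest. So are bandwidths estimated from an independent sample, or from a fixed part of the sample that receives $h_i=\infty$. For honest bandwidths,
$$E\int_I(\hat r(t;\mathbf h)-r(t))^2dt=E R_n(\mathbf h;r)\ge ER_n^*(r).$$

For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$. The $C^\gamma$ norm is the sum of the sup norms of the derivatives up to order $l$ and the $(\gamma-l)$-Hölder constant of the $l$th derivative. For $\beta>2$ and $L,\kappa>0$ let
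$$\mathcal M(\beta,L,\kappa)=\{g:\ \|g\|_{C^\beta(S)}\le L,\ \ |g'|+|g''|\ge\kappa\text{ on }S\}.$$
Every $C^\beta$ function with nondegenerate critical points belongs to such a class. The letters $c,C$ denote positive constants that do not depend on $n$, the design or the bandwidths.

**Assumption 1.** The kernel $K$ is a bounded even probability density. It is nonincreasing on $[0,\infty)$, continuous at $0$, positive on $(-1,1)$ and zero off $[-1,1]$. The density $f$ vanishes off $S$, and $0<f_0\le f\le f_1<\infty$ on $S$.

Assumption 1 is in force throughout. The next one is needed for the lower bounds.

**Assumption 2.** The function $r\in C^3(S)$ attains its minimum, or its maximum, over $S$ at only one point. This point is interior to $I$ and is taken as the origin. Moreover $r''(0)\neq0$.

Let $\ell_n=(\log n)^2/n$. Let $\mathcal E_n'$ be the event that every interval $U\subset S$ with $|U|\ge\ell_n$ contains between $c_0n|U|$ and $C_0n|U|$ of the points $X_i$, $i\le n/2$. Define $\mathcal E_n''$ likewise for $i>n/2$, and put $\mathcal E_n=\mathcal E_n'\cap\mathcal E_n''$. For suitable $c_0,C_0$ depending on $f_0,f_1$, Chernoff's bound on a grid of mesh about $\ell_n/4$ gives $P(\mathcal E_n^c)=O(n^{-2})$.

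The theorems rest on two propositions. The first says that the bandwidths at a fixed distance from the extremum are controlled by the kernels that cover the extremum. Write $\bar h_i=\min(h_i,1)$ and
$$D(t)=\frac1n\sum_iK_{h_i}(t-X_i),\qquad N(t)=\frac1n\sum_iK_{h_i}(t-X_i)\big(r(X_i)-r(t)\big),$$
$$\Sigma(t)=\frac1n\sum_i\bar h_i^2\,(t+\bar h_i)^{1/2}K_{h_i}(t-X_i)\qquad(t>0).$$

**Proposition 2.1.** *Under Assumption 2 there are constants $\delta,B,c,C>0$ with the following property. Let $J=[\delta/3,2\delta/3]$ and*
$$\Phi=\frac1n\sum_i h_i^2\,\mathbf 1\{\operatorname{dist}(X_i,J)\le h_i\le B\}.$$
*Then for all design points in $S$, all $\mathbf h$ and all $t_0\in(0,\delta/8]$,*
$$\Phi\le C\int_{t_0}^\delta t^{-1/2}|N(t)|\,dt+C\,\Sigma(t_0).\tag{2.1}$$
*If $R_n(\mathbf h;r)\le c$, then also*
$$\Phi\ge c\,\big(nR_n(\mathbf h;r)\big)^{-2}.\tag{2.2}$$

The second proposition constructs a joint distribution of centres $s$ and bandwidths $v$ with small bias. For a function $g$ and a measure $\nu(ds,dv)$, put
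$$N_\nu(t)=\int K_v(t-s)\big(g(s)-g(t)\big)\,\nu(ds,dv).$$

**Proposition 2.2.** *Let $2<\beta\le15/2$. There are $h_0,c,C>0$ such that, for every $g\in\mathcal M(\beta,L,\kappa)$ and $0<h\le h_0$, some nonnegative measure $\nu$ on $S\times[h^3,\infty)$ satisfies:*

(i) *the $s$-marginal of $\nu$ has a density bounded by $C$;*

(ii) $\int v^{-1}d\nu\le C/h$;

(iii) $\int v^{-1}\mathbf 1\{|t-s|\le v/4\}\,d\nu\ge c$ *for all $t\in I$;*

(iv) $\int_IN_\nu^2(t)\,dt\le Ch^{2\beta}$.

We begin with ideal estimators.

**Theorem 2.1.** *Under Assumption 2, $R_n^*(r)\ge cn^{-15/16}$ on $\mathcal E_n$ for all large $n$. If $r\in\mathcal M(15/2,L,\kappa)$, then $R_n^*(r)\le Cn^{-15/16}$ on $\mathcal E_n$ for all large $n$. When both conditions hold,*
$$ER_n^*(r)\asymp n^{-15/16}.$$

**Theorem 2.2.** *Under Assumption 2, the following hold on $\mathcal E_n$ for all large $n$.*

(a) *If every finite $h_i$ is at most $H$, then*
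$$R_n(\mathbf h;r)\ge c\min\{n^{-1}H^{-5/4},\ n^{-4/5}(\log n)^{-3/5}\}.$$

(b) *If $h_i=\eta(X_i)$, where $\eta:S\to(0,\infty)$ has Lipschitz constant at most $1/2$, then*
$$R_n(\mathbf h;r)\ge cn^{-4/5}(\log n)^{-1/5}.$$

(c) *If $\max_ih_i\le M\min_ih_i<\infty$ for a fixed $M$, then $R_n(\mathbf h;r)\ge c_Mn^{-4/5}$.*

**Remark 2.1.** The function $\alpha(f|r'|^{1/2})$ in (1.2) is bounded above and below. Part (c) therefore applies to the ideal estimator of [10], for every choice of $h$. This does not conflict with the pointwise results there. By part (a), no rule clipped at the level $O(n^{-1/9})$ can do better than $n^{-31/36}$. So the clipping itself excludes the global rate $n^{-8/9}$.

We turn to true estimators.

**Theorem 2.3.** *Let $\beta>2$ and $\beta^*=\min(\beta,15/2)$. There are honest randomized bandwidths $\hat{\mathbf h}$, computed from the sample and the constants $\beta,L,\kappa,f_0,f_1$, such that*
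$$\sup_{r\in\mathcal M(\beta,L,\kappa)}E\int_I\big(\hat r(t;\hat{\mathbf h})-r(t)\big)^2dt\le Cn^{-2\beta^*/(2\beta^*+1)}.$$

**Remark 2.2.** Take Gaussian errors, $L$ large and $\kappa$ small. The class then contains a $C^\beta$ ball around a parabola with vertex inside $I$. For $\beta\le15/2$, no estimator of any kind has a better rate, by the lower bound in [12]. For $\beta>15/2$, no honest estimator (1.1) has a better rate, by Theorem 2.1. Hence *honest variable bandwidths attain the minimax rate if and only if $\beta\le15/2$.* In particular, $n^{-8/9}$ is attained on all of $I$ with $r\in C^4$ and no smoothness of $f$.

Bandwidth selection was left open in [10]. The lower bound in Theorem 2.1 implies that, for smooth $r$, all $n$ bandwidths can be selected with no asymptotic loss.

**Theorem 2.4.** *Let Assumption 2 hold and let $\sigma$ be known. Let $\check r$ be computed from an independent sample, with $E\sup_S|\check r-r|^2=o(n^{-15/16})$. If $\hat{\mathbf h}$ is a function of $\check r$ and the design that minimizes $R_n(\cdot\,;\check r)$ to within $1/n$, then*
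$$\frac{E\int_I(\hat r(t;\hat{\mathbf h})-r(t))^2dt}{ER_n^*(r)}\to1 .$$
*For Gaussian errors and $r\in C^\beta(S)$ with $\beta>15/2$, an independent sample of size $n$ provides such a $\check r$.*

## 3 An example

We describe the orders of magnitude for $r(t)=t^2$ and a uniform design. This section is only a guide to the proofs.

Let the observations near $t$ have a small bandwidth $b(t)$, and put $\phi=b^2$. As shown in [10], the leading bias term is proportional to $2r'\phi'+r''\phi=4t\phi'+2\phi$. It vanishes only when $\phi$ is a multiple of $|t|^{-1/2}$. This asks for the widest kernels at the bottom of the parabola, where they do most harm.

Now give bandwidths of order one to the observations within $h^2$ of the origin. They have total weight about $h^2$ and regression values near $0$, so they add about $-h^2t^2$ to the bias. The equation becomes $4t\phi'+2\phi=h^2t^2$. It has the solution $\phi=h^2t^2/10$, which shrinks at the origin. Away from the origin the bandwidths have order $h$, and the variance has order $1/(nh)$.

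There is a price. The chosen observations have $r(X_i)$ of order $h^4$, so they raise the estimate at the origin by $h^2\cdot h^4=h^6$. No observation has a negative regression value to offset this. The bias persists while $t^2\lesssim h^6$, and it contributes $h^{12}\cdot h^3=h^{15}$ to the MISE. Balancing $h^{15}$ with $1/(nh)$ gives $n^{-15/16}$.

The table lists what Theorems 2.1 and 2.2 give for this curve. The same entries hold for $1/(1+t^2)$, one of the test curves of [10].

| Bandwidths allowed | Best MISE |
|---|---|
| bounded ratio, including (1.2) | $\ge cn^{-4/5}$ |
| $\tfrac12$-Lipschitz function of $X_i$ | $\ge cn^{-4/5}(\log n)^{-1/5}$ |
| arbitrary, clipped at $O(n^{-1/9})$ | $\ge cn^{-31/36}$ |
| arbitrary | $\asymp n^{-15/16}$ |

## 4 Conclusion

A constant bandwidth lets the Nadaraya–Watson estimator exploit two derivatives of the regression function. On curves with nondegenerate turning points, honest variable bandwidths let it exploit exactly fifteen halves. Reaching this limit requires bandwidths that are neither tightly clipped nor slowly varying.

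The lower bounds do not cover bandwidths that depend on the responses being averaged, as those of the true estimator in [10] do. The upper bounds are not claimed to be uniform as $\kappa\to0$, and we have not studied computational cost. The best global rate in $\mathbb R^d$ remains open.

## 5 Proofs

Whenever Assumption 2 is used, put $r_0=\pm(r-r(0))$, with the sign that makes $r_0\ge0$. Then $r_0(x)\asymp x^2$ and $|r_0'(x)|\le C|x|$ on $S$. Replacing $r$ by $r_0$ does not change $|N|$. We always have $|N|\le D\sqrt e$.

**Proof of Proposition 2.1.** The function $q(x)=r_0'(x)/(2x)$ is positive and Lipschitz near $0$. Let $A$ be the Lipschitz constant of $\log q$ there. Choose $\delta\le1$ so small that $[0,\delta]\subset I$, $A\delta\le1/2$, and
$$r_0(x)-r_0(y)\ge c(x^2-y^2)\qquad(0\le y\le\delta,\ y\le x\in S).\tag{5.1}$$
This is possible because the minimum of $r_0$ is unique. Define
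$$\psi(t)=t^{-1/2}(\delta-t)\mathbf 1_{[t_0,\delta]}(t),\qquad \Gamma(s,a)=\int_{s-a}^{s+a}(r_0(s)-r_0(t))\psi(t)\,dt.$$
Let $J'=[\delta/4,3\delta/4]$ and $\bar a=\min(a,1)$.

**Step 1.** We show that for all $s\in S$ and $a>0$,
$$\Gamma(s,a)\ge c\bar a^3\,\mathbf 1\{\operatorname{dist}(s,J')<a\}-C\bar a^2(t_0+\bar a)^{1/2}\,\mathbf 1\{|s-t_0|<a\}.\tag{5.2}$$
If $s+a\le t_0$, both sides are zero.

Suppose $|s-t_0|<a$. For $a\le1$ we have $|r_0(s)-r_0(t)|\le Ca(t_0+a)$ in the integral, and $\int_{t_0}^{t_0+2a}t^{-1/2}dt\le Ca(t_0+a)^{-1/2}$. For $a>1$ we have $|\Gamma|\le C$. Hence $\Gamma\ge-C\bar a^2(t_0+\bar a)^{1/2}$. If also $\operatorname{dist}(s,J')<a$, then $a\ge\delta/16$, and the first term of (5.2) is absorbed by enlarging $C$.

Suppose finally that $s-a\ge t_0$. Then $\Gamma=\int_0^a(T_-(u)-T_+(u))\,du$, where
$$T_-(u)=(r_0(s)-r_0(s-u))\psi(s-u),\qquad T_+(u)=(r_0(s+u)-r_0(s))\psi(s+u).$$
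Here $T_-\ge0$, and $T_+=0$ if $s+u\ge\delta$. By Cauchy's mean value theorem, $(r_0(x)-r_0(y))/(x^2-y^2)$ is a value of $q$ between $x$ and $y$. So for $s+u<\delta$,
$$\frac{T_+(u)}{T_-(u)}\le e^{2Au}\cdot\frac{(2s+u)\sqrt{s-u}}{(2s-u)\sqrt{s+u}}\cdot\frac{\delta-s-u}{\delta-s+u}\le e^{2Au-2u/\delta}\le e^{-u/\delta}.$$
The middle factor is at most one because $(2s-u)^2(s+u)-(2s+u)^2(s-u)=2u^3$. Since $u\le a\le s$ is bounded, we get $T_--T_+\ge cuT_-$ in all cases. With (5.1), this gives
$$\Gamma(s,a)\ge c\int_{s-a}^s(s-t)^2\,t^{1/2}(\delta-t)_+\,dt\ge0 .$$
If $\operatorname{dist}(s,J')<a$, then $s>\delta/8$ and $s-a<3\delta/4$. The interval $[s-a,s]\cap[\delta/16,7\delta/8]$ then has length at least $\min(a,\delta/16)$, so $\Gamma\ge c\bar a^3$. This proves (5.2).

**Step 2.** We prove (2.1), for any fixed $B$. Let $\pi$ be the measure on $(0,1]$ with $\pi((x,1])=K(x+)$. Then $\int\mathbf 1\{|x|<y\}\pi(dy)\le K(x)$, with equality almost everywhere. Hence, for finite $h_i$,
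$$\int K_{h_i}(t-X_i)(r_0(X_i)-r_0(t))\psi(t)\,dt=\frac1{h_i}\int\Gamma(X_i,h_iy)\,\pi(dy).\tag{5.3}$$
Choose $y_0\in[1/2,1)$ with $(1-y_0)B\le\delta/12$. If $\operatorname{dist}(X_i,J)\le h_i\le B$, then $\operatorname{dist}(X_i,J')<h_iy$ for all $y>y_0$. Also $\pi((y_0,1])>0$. By (5.2), the quantity (5.3) is at least
$$ch_i^2\,\mathbf 1\{\operatorname{dist}(X_i,J)\le h_i\le B\}-C\bar h_i^2(t_0+\bar h_i)^{1/2}K_{h_i}(t_0-X_i).$$
Averaging over $i$ gives (2.1).

**Step 3.** We choose $B$ and prove (2.2). Write $R=R_n(\mathbf h;r)$. Since $|r'|\ge c$ on $J$, there is $\gamma>0$ such that, for every real $m$, the set
$$J_m=\{t\in J:\ |r(t)|>3\gamma,\ |r(t)-m|>3\gamma\}$$
has measure at least $|J|/2$.

Let $m$ be the mean of the $r(X_i)$ with $B<h_i<\infty$, weighted by $1/h_i$. Put $m=0$ if there are no such indices. By continuity of $K$ at $0$, we can fix $B$ so large that their mean weighted by $K_{h_i}(t-X_i)$ is within $\gamma$ of $m$ for all $t\in S$. Let $P(t)=\sum_{h_i\le B}p_i(t)$. Where $D(t)>0$,
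$$\Big|\sum_ip_i(t)r(X_i)-m\Big|\le\gamma+2\|r\|_\infty P(t).$$

On a subset of $J_m$ of measure at least $|J|/4$ we have $e(t)\le4R/|J|$. This is at most $\gamma^2$ when $R$ is small. On that subset $D(t)>0$, since otherwise $e(t)=r^2(t)>\gamma^2$. It follows that $P(t)\ge\gamma/(2\|r\|_\infty)$ there. By the Cauchy–Schwarz inequality,
$$\#\{i:|t-X_i|\le h_i\le B\}\ge\sigma^2P^2(t)/e(t)\ge c/R.$$
Integration over the subset gives $\sum_ih_i\mathbf 1\{\operatorname{dist}(X_i,J)\le h_i\le B\}\ge c/R$. A second application of the Cauchy–Schwarz inequality gives (2.2). ∎

**Proof of Proposition 2.2.** The measure will consist of long kernels centred near the critical points and short kernels centred everywhere.

**Step 1.** We fix the scales. The functions $g''$ are equicontinuous on the class, so the zeros of $g'$ are uniformly separated. Hence there is a constant $\delta>0$, unrelated to the previous one, and for each $g$ an interval $T$ with $I+[-\delta,\delta]\subset T\subset S$, such that:

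* the zeros $z_1<\dots<z_m$ of $g'$ in $T$ are at least $10\delta$ from each other and from the ends of $T$;
* $|g''|\ge\kappa/2$ within $4\delta$ of these zeros, and $|g'|\ge c$ on the rest of $T$.

The number $m$ is bounded and may be zero. Fix a smooth $\chi$ with $0\le\chi'\le1$, equal to the identity on $[0,4\delta]$ and constant on $[5\delta,\infty]$. Put $\Delta(x)=\chi(\min_i|x-z_i|)$. Then $|g'|\asymp\Delta$ on $T$.

Let $\Lambda$ be a large constant. Until it is fixed in Step 5, the constants $c,C$ do not depend on it. We take $h$ small in terms of $\Lambda$, and in particular $\Lambda h\le1$. Put
$$\rho=\Lambda h^3,\qquad w(a)=h^2a^{-1/2}+\Lambda h^6a^{-2},\qquad \tau(a)=h^2a^{1/3},$$
$$\omega_j(a)=a^2w(a)^{j+1},\qquad b(x)=\big(h^2\Delta(x)^{3/2}+\Lambda h^6\big)^{1/2}.$$
Thus $b^2=\omega_0(\Delta)$. For $a\ge\rho$ we have $w(a)\le2/\Lambda$ and $\tau(a)\le a/4$. Since $b^2\ge h^{10/3}\Delta$, we have $|b'|\le h^{1/3}\le1/4$. Direct integration gives
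$$\int_\rho^\delta\frac{w(a)}{\tau(a)}\,da=h^{-6}\int_\rho^\delta w(a)\tau^2(a)\frac{da}a=\int_\rho^\delta\big(a^{1/6}+\Lambda h^4a^{-4/3}\big)\frac{da}a\le C.\tag{5.4}$$

Let $\Omega=\{x\in T:\Delta(x)\ge\rho\}$. The *local $C^\gamma$ norm* of $F$ at $x\in\Omega$ is the $C^\gamma$ norm of $y\mapsto F(x+\Delta(x)y)$ on the interval $\{|y|\le1/10:\ x+\Delta(x)y\in\Omega\}$. We write $F\in\mathcal O(\gamma,j)$ if this norm is at most $C\omega_j(\Delta(x))$ for all $x\in\Omega$. On the same interval, the function
$$\tilde g(y)=\big(g(x+\Delta(x)y)-g(x)\big)/\Delta^2(x)$$
has bounded $C^\beta$ norm, and $|\tilde g'|\ge c$.

Finally, fix a smooth $\zeta\ge0$ with compact support in $(1,2)$ and $\int\zeta(y)\,dy/y=1$, and a smooth probability density $\xi$ with compact support in $(-1,1)$.

**Step 2.** We construct the long kernels. For each zero $z$, let $\xi_a(s)=\xi((s-z)/\tau(a))/\tau(a)$ and
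$$\nu_z(ds,dv)=\Big(\int_\rho^\delta w(a)\,\xi_a(s)\,\zeta(v/a)\,da\Big)\,ds\,\frac{dv}v .$$
Put $\bar K(x)=\int K(x/y)\zeta(y)y^{-2}dy$. This function vanishes off $[-2,2]$ and is at least $c$ on $[-1,1]$. It is the multiplicative convolution of a bounded function with a smooth one, so $|\bar K^{(l)}(x)|\le C_l|x|^{-l}$ for $x\ne0$. We have
$$N_z:=N_{\nu_z}=A_z-(g-g(z))W_z,\qquad W_z(t)=\int_\rho^\delta w(a)\int\bar K\Big(\frac{t-s}a\Big)\xi_a(s)\,ds\,\frac{da}a,$$
where $A_z$ is defined as $W_z$ with $\xi_a$ replaced by $(g-g(z))\xi_a$.

The inner integrals in $W_z$ and $A_z$ vanish for $|t-z|>3a$. Their sup norms, and their local $C^\beta$ norms at any $x$, are at most $C$ and $C\tau^2(a)$ respectively. To see this, put the derivatives on $\bar K$ when $|x-z|\ge2\tau(a)$, and on the other factor of the convolution when $|x-z|<2\tau(a)$.

Integrating in $a$ and using (5.4), we find that the local norms of $W_z$ and $A_z$ are at most $Cw(\Delta)$ and $Ch^6$. Also $W_z\le C$ and $|A_z|\le Ch^6$ everywhere. Since $h^6\le\omega_0/\Lambda$, we have $N_z\in\mathcal O(\beta,0)$. The function $N_z$ vanishes for $|t-z|>3\delta$.

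If $\rho\le|t-z|\le\delta/4$, the range $2|t-z|\le a\le4|t-z|$ gives $W_z(t)\ge cw(|t-z|)$. For large $\Lambda$ the term $A_z$ is therefore dominated, and
$$-\operatorname{sgn}(g''(z))\,N_z(t)\ge c\,\omega_0(|t-z|)\qquad(\rho\le|t-z|\le\delta/4).\tag{5.5}$$
The left side is also nonnegative for $\delta/4\le|t-z|\le3\delta$. Indeed, all centres satisfy $|s-z|\le Ch^2$, so $g(t)-g(s)$ has the sign of $g''(z)$ there.

**Step 3.** We expand the bias of the short kernels. Let $\mu_k=\int u^kK(u)\,du$. For a function $\phi$ define the signed measure
$$\nu_\phi(ds,dv)=\frac2{\mu_2}\,\phi(s)\,v^{-2}\zeta\big(v/b(s)\big)\,ds\,\frac{dv}v,$$
and the operators
$$\mathcal D_k\phi=\frac{2\mu_{2k}\int y^{2k-3}\zeta(y)dy}{\mu_2\,(2k)!}\ \sum_{l=1}^{2k}\binom{2k}l g^{(l)}\,\big(b^{2k-2}\phi\big)^{(2k-l)} .$$
In particular, $\mathcal D_1\phi=2g'\phi'+g''\phi$.

Let $2j+2<\beta$ and $\phi\in\mathcal O(\beta-1-2j,\,j)$. The product rule gives
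$$\mathcal D_k\phi\in\mathcal O(\beta-2j-2k,\ j+k-1)\qquad(2j+2k<\beta).\tag{5.6}$$
We claim that for $t\in I$ with $\Delta=\Delta(t)\ge3\rho$,
$$N_{\nu_\phi}(t)=\sum_{k\ge1:\ 2j+2k<\beta}\mathcal D_k\phi(t)+O\big(\Delta^2w(\Delta)^{\beta/2}\big).\tag{5.7}$$

Since $|b'|\le1/4$, only bandwidths $v\in[2b(t)/3,4b(t)]$ contribute. Write $s=t+\Delta y$. Then $|y|\le4w(\Delta)^{1/2}\le1/10$. For each such $v$, the function $\phi(s)v^{-2}\zeta(v/b(s))$ has local $C^{\beta-1-2j}$ norm at most $Cw(\Delta)^j$. Also $g(s)-g(t)=\Delta^2y\,G(y)$, where $G(y)=\tilde g(y)/y$ is bounded in $C^{\beta-1}$.

The product of these two functions is therefore a polynomial in $y$ of degree less than $\beta-2j$, plus a remainder bounded by
$$C\Delta^2w(\Delta)^j|y|^{\beta-2j}\le C\Delta^2w(\Delta)^{\beta/2}.$$
Integration against $K_v(t-s)\,ds$ removes the odd powers. Now integrate with respect to $dv/v$, using
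$$\int v^{2k-2}\zeta(v/b(s))\frac{dv}v=b(s)^{2k-2}\int y^{2k-3}\zeta(y)\,dy$$
and its derivatives in $s$. This gives (5.7).

**Step 4.** We cancel the terms of the expansion. For each $j\ge0$ with $2j+2<\beta$, so that $j\le2$, we find $\phi_j\in\mathcal O(\beta-1-2j,j)$ and numbers $\lambda_{j,z}=O(h^{2j})$ such that
$$\mathcal D_1\phi_j+\sum_z\lambda_{j,z}N_z=F_j:=-\sum_{k=2}^{j+1}\mathcal D_k\phi_{j+1-k}\quad\text{on }\Omega.\tag{5.8}$$
Here $F_0=0$. By induction and (5.6), $F_j\in\mathcal O(\beta-2-2j,j)$. We use the integrating factor behind the law (1.2). With $u_j=|g'|^{1/2}\phi_j$, equation (5.8) becomes
$$u_j'=\frac{\operatorname{sgn}g'}{2|g'|^{1/2}}\Big(F_j-\sum_z\lambda_{j,z}N_z\Big).\tag{5.9}$$
If $m=0$, take $u_0=h^2$, and for $j\ge1$ let $u_j$ vanish at an end of $T$. The bounds below are then immediate. Assume $m\ge1$.

For $j=0$ we require $u_0(z\pm\rho)=0$ at every zero $z$. By Step 2,
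$$U_z^\pm=\int_{\pm(x-z)\ge\rho}\frac{|N_z(x)|}{2|g'(x)|^{1/2}}\,dx\asymp h^2 .$$
The two conditions between consecutive zeros are compatible exactly when
$$\lambda_{0,z_i}U^+_{z_i}=\lambda_{0,z_{i+1}}U^-_{z_{i+1}}.$$
Starting from $\lambda_{0,z_1}=1$, this determines positive numbers $\lambda_{0,z}\asymp1$. By the sign of $N_z$, the function $u_0$ increases with the distance from $z$ on both sides, until it becomes constant. We have $\int_\rho^ax^{-1/2}\omega_0(x)dx\le Ca^{1/2}\omega_0(a)$, with a matching lower bound for $a\ge2\rho$. Together with (5.5), this gives
$$0\le\phi_0\le Cb^2\ \text{ on }\Omega,\qquad \phi_0\ge cb^2\ \text{ where }\Delta\ge2\rho.\tag{5.10}$$

For $j=1,2$ we require instead $u_j(z\pm\rho_*)=0$. Here $\rho_*=\Lambda^{2/3}h^{8/3}\ge\rho$ is the point where the two terms of $w$ are equal. We have
$$a^{1/2}\omega_j(a)\asymp\begin{cases}h^{2j+2}\,a^{2-j/2},&a\ge\rho_*,\\(\Lambda h^6)^{j+1}a^{1/2-2j},&a\le\rho_*.\end{cases}$$
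The first exponent of $a$ is positive and the second is negative. Hence, on both sides of $\rho_*$,
$$\Big|\int_{\rho_*}^ax^{-1/2}\omega_j(x)\,dx\Big|\le Ca^{1/2}\omega_j(a).\tag{5.11}$$
Compatibility between $z_i$ and $z_{i+1}$ is again one linear equation in $\lambda_{j,z_i}$ and $\lambda_{j,z_{i+1}}$. Both coefficients have absolute value $\asymp h^2$, and the right side is $O(h^{2j+2})$ by (5.11). Starting from $\lambda_{j,z_1}=0$, we get $\lambda_{j,z}=O(h^{2j})$. Since $h^2\le Cw(\Delta)$, we have $\lambda_{j,z}N_z\in\mathcal O(\beta,j)$. Now (5.9) and (5.11) give $|\phi_j|\le C\omega_j(\Delta)$ on $\Omega$.

It remains to bound the derivatives, for every $j$. In the local variable $y$, equation (5.8) reads $2\tilde g'\tilde\phi_j'+\tilde g''\tilde\phi_j=\tilde F$, where $\|\tilde F\|_{C^{\beta-2-2j}}\le C\omega_j$. We know that $|\tilde g'|\ge c$ and $|\tilde\phi_j|\le C\omega_j$. Solving for $\tilde\phi_j'$ and differentiating repeatedly gives $\phi_j\in\mathcal O(\beta-1-2j,j)$.

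**Step 5.** We assemble the measure. On $T$, put $\phi=\sum_j\phi_j$ where $\Delta\ge2\rho$, and $\phi=b^2$ where $\Delta<2\rho$. Put $\lambda_z=\sum_j\lambda_{j,z}$. For $j\ge1$ we have $|\phi_j|\le Cb^2/\Lambda$. By (5.10), we can fix $\Lambda$ large and then $h_0$ small so that $\phi\asymp b^2$ on $T$ and $\lambda_z\asymp1$. Thus
$$\nu=\nu_\phi+\sum_z\lambda_z\nu_z$$
is nonnegative. It is carried by $v\ge h^3$.

The $s$-marginal of $\nu_\phi$ has density $\asymp1$ on $T$. That of $\nu_z$ is bounded, by (5.4). This proves (i). For (ii),
$$\int v^{-1}d\nu\le C\int_T\frac{ds}{b(s)}+C\int_\rho^\delta w(a)\frac{da}a\le\frac Ch\int_T\Delta^{-3/4}ds+C\le\frac Ch .$$
The part of $\nu_\phi$ with $|s-t|\le b(t)/8$ gives (iii).

Where $\Delta\ge3\rho$, equations (5.7) and (5.8) give $|N_\nu|\le C\Delta^2w(\Delta)^{\beta/2}$. Where $\Delta<3\rho$, the short kernels have total weight at most $C$ and satisfy $|g(s)-g(t)|\le C\rho^2$. Also $|N_z|\le C\rho^2$ there, by Step 2. Therefore
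$$\int_IN_\nu^2\le C\rho^5+C\int_\rho^{5\delta}\big(h^{2\beta}a^{4-\beta/2}+h^{6\beta}a^{4-2\beta}\big)da\le C\big(h^{15}+h^{2\beta}+h^{6\beta}\log(1/h)\big).$$
Since $\beta\le15/2$, this proves (iv). ∎

Two lemmas are needed for Theorem 2.1. The first shows that very small bandwidths cannot conceal a large value of $N$.

**Lemma 5.1.** *If $r$ is Lipschitz, then $|N(t)|\le C(\log n)\sqrt{e(t)}$ on $\mathcal E_n$, for all $\mathbf h$ and $t\in I$.*

**Proof.** Each summand $K_{h_i}(t-X_i)(r(X_i)-r(t))$ is bounded by a constant, so $|N|\le C$. Let $D_1$ be the part of $D$ with $h_i\ge\ell_n$. For these indices $K_{h_i}(x)\le K(0)/\max(|x|,\ell_n)$. Summing over dyadic distances from $t$ gives $D_1\le C\log n$.

If $D\le2D_1$, the claim follows from $|N|\le D\sqrt e$. Otherwise the observations within $\ell_n$ of $t$ carry at least half of the weight. There are at most $C(\log n)^2$ of them, so $e(t)\ge c(\log n)^{-2}$. The claim then follows from $|N|\le C$. ∎

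The second lemma turns the measure $\nu$ into bandwidths by random sampling.

**Lemma 5.2.** *Let $2<\beta\le15/2$, $h=n^{-1/(2\beta+1)}$ and $g\in\mathcal M(\beta,L,\kappa)$. On $\mathcal E_n''$, for large $n$, one can draw $\mathbf h$ at random, using only $g$ and the design, so that $h_i=\infty$ for $i\le n/2$ and*
$$E_*R_n(\mathbf h;r)\le C\Big(h^{2\beta}+\int_I(r-g)^2+\frac1n\sum_{i>n/2}(r-g)^2(X_i)\Big)$$
*for every $r$ with $|r|\le L$. Here $E_*$ is expectation over the draw.*

**Proof.** Take $\nu$ from Proposition 2.2. Divide $S$ into cells of equal length in $[\ell_n,2\ell_n]$. In each cell keep exactly $k=\lfloor c_0n\ell_n\rfloor$ points with $i>n/2$. Give all other points the bandwidth $\infty$.

By (i), there is a constant $C_1$ such that the restriction of $\nu/(C_1\ell_n)$ to $\{s\in U\}$ has mass at most one for every cell $U$. For each kept point in $U$, draw $(s_i,h_i)$ independently from this restriction, and put $h_i=\infty$ with the remaining probability. With $n_1=k/(C_1\ell_n)\asymp n$,
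$$E_*\frac1{n_1}\sum_{h_i<\infty}F(s_i,h_i)=\int F\,d\nu$$
for every integrable $F$. Note that $|s_i-X_i|\le2\ell_n\le h_i/4$, because $h_i\ge h^3\ge n^{-3/5}$. Define
$$N^\circ(t)=\frac1{n_1}\sum_iK_{h_i}(t-X_i)(g(X_i)-g(t)),\qquad D^\circ(t)=\frac1{n_1}\sum_iK_{h_i}(t-X_i).$$

Let $\tilde N$ be $N^\circ$ with $s_i$ in place of $X_i$. Its mean is $N_\nu$. Its summands are bounded and independent, so its variance is at most $C/n$. We have $\int|K_v(t-X_i)-K_v(t-s_i)|\,dt\le C\ell_n/v$. Hence $N^\circ-\tilde N$ has $L^1(I)$ norm at most $C\ell_n$, and it has sup norm at most $C$. By (iv),
$$E_*\int_I(N^\circ)^2\le C(h^{2\beta}+\ell_n)\le Ch^{2\beta}.$$

Next, $D^\circ\ge K(1/2)\tilde D$, where $\tilde D(t)=n_1^{-1}\sum_ih_i^{-1}\mathbf 1\{|t-s_i|\le h_i/4\}$. By (iii), $\tilde D$ has mean at least $c$ on $I$. By (ii), its integrated variance is at most $C/(nh)=Ch^{2\beta}$. Chebyshev's inequality shows that, for a small constant $c_1$, the set $Z=\{t\in I:D^\circ(t)<c_1\}$ satisfies $E_*|Z|\le Ch^{2\beta}$. On $Z$ we use $e\le4L^2+\sigma^2$.

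Off $Z$ we have $p_i(t)\le CK_{h_i}(t-X_i)/n$. The variance integrated over $I\setminus Z$ is thus at most $Cn^{-2}\sum_ih_i^{-1}$, which has mean at most $C/(nh)$. By Jensen's inequality, the squared bias off $Z$ is at most
$$3(N^\circ(t)/c_1)^2+3\sum_ip_i(t)(r-g)^2(X_i)+3(r-g)^2(t).$$
Since $\int_{I\setminus Z}p_i\le C/n$, integration completes the proof. ∎

**Proof of Theorem 2.1.** The upper bound is Lemma 5.2 with $g=r$ and $\beta=15/2$.

For the lower bound, fix $\mathbf h$ and write $R=R_n(\mathbf h;r)$. We may assume that $R$ is small enough for (2.2) to hold. Proposition 2.1, Lemma 5.1 and the Cauchy–Schwarz inequality give
$$(nR)^{-2}\le C(\log n)^{3/2}\sqrt R+C\,\Sigma(t_0)\qquad(1/n\le t_0\le\delta/8).\tag{5.12}$$

Put $\rho=n^{-3/16}$. If $R>\rho^5$ we are done, so assume $R\le\rho^5$. Choose a constant $A$ with $r_0(t)+\sqrt3\rho^2\le A\rho^2/2$ on $[\rho,2\rho]$. Let $D_0$ be the part of $D$ with $r_0(X_i)\le A\rho^2$. On $\mathcal E_n$ there are at most $Cn\rho$ such indices, so $\int D_0\le C\rho$. By Markov's inequality, some $t_0\in[\rho,2\rho]$ satisfies both $e(t_0)\le3\rho^4$ and $D_0(t_0)\le C$.

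Write $k_i=K_{h_i}(t_0-X_i)$. The bound on $e(t_0)$ gives
$$\frac1n\sum_ik_i\,r_0(X_i)\le\tfrac12A\rho^2D(t_0).$$
Since $r_0\ge0$, the indices with $r_0(X_i)>A\rho^2$ supply at most half of $D(t_0)$. Hence $D(t_0)\le2D_0(t_0)\le C$, and so
$$\frac1n\sum_ik_iX_i^2\le C\rho^2.$$
Now $\bar h_ik_i\le\min(K(0),k_i)$. Splitting the sum at $|X_i|=y:=\rho^{2/3}=n^{-1/8}$, we get
$$\Sigma(t_0)\le\frac Cn\#\{i:|X_i|\le y\}+\frac C{ny^2}\sum_ik_iX_i^2\le C\Big(y+\frac{\rho^2}{y^2}\Big)\le Cn^{-1/8}.$$
The first term on the right of (5.12) is $o(n^{-1/8})$. Thus $(nR)^{-2}\le Cn^{-1/8}$, that is, $R\ge cn^{-15/16}$.

The statement on $ER_n^*(r)$ follows because $R_n^*(r)$ is bounded and $P(\mathcal E_n^c)=O(n^{-2})$. ∎

**Proof of Theorem 2.2.** Again we may assume that $R=R_n(\mathbf h;r)$ is below a small constant.

**Step 1.** We prove (a). We may assume $H\ge\ell_n$, since raising a smaller $H$ to $\ell_n$ does not change the stated minimum. Take $t_0=1/n$. Each term of the sum in $\Sigma(t_0)$ is at most $CH^{3/2}\mathbf 1\{|X_i-t_0|\le H\}$. Hence
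$$\Sigma(t_0)\le CH^{5/2},\tag{5.13}$$
and (5.12) gives (a). Note that (5.13) uses $h_i\le H$ only for kernels that are positive at $t_0$.

**Step 2.** We bound the bias at the extremum from below. Let $b\ge8\ell_n$ and $b'=\min(b,\delta)$. Suppose that $b/2\le h_i\le Mb$ whenever $X_i\in[b'/8,b'/4]$ or the $i$th kernel is positive somewhere in $[0,b'/8]$.

For $t\in[0,b'/8]$ we then have $D(t)\le Cb'/b$. The points in $[b'/8,b'/4]$ contribute at least $cb'/b$ to $D(t)$. Hence $\sum_ip_i(t)r_0(X_i)\ge cb'^2$. This exceeds $2r_0(t)$ for $0\le t\le c'b'$, with $c'$ a small constant. Therefore
$$R\ge c_M\min(b,\delta)^5.\tag{5.14}$$

**Step 3.** We prove (b). A kernel that is positive at $t$ has $2\eta(t)/3\le h_i\le2\eta(t)$. If $\eta(t)\ge\ell_n$, then $D(t)\le C$. Otherwise $|N(t)|\le C\ell_n$. In both cases $|N|\le C\sqrt e+C\ell_n$.

If $\eta(0)\ge8\ell_n$, Step 2 applies with $b=\eta(0)$ and $M=3$. So in every case $\eta(0)\le C\max(R^{1/5},\ell_n)$. By (5.13), $\Sigma(1/n)\le C\sqrt R+C\ell_n$. Proposition 2.1 now gives
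$$(nR)^{-2}\le C\sqrt{R\log n}+C\ell_n,$$
which implies (b).

**Step 4.** We prove (c). Let $b=\min_ih_i$, and let constants depend on $M$. If $b\le n^{-1/5}$, then $\Phi\le M^2n^{-2/5}$, and (2.2) gives the claim. If $b$ exceeds a small constant $b_0$, then (5.14) gives it.

In the remaining case, $D\le C$, $\Phi\ge cb^2$ and $\Sigma(b_0)\le Cb^2b_0^{1/2}$. For $b_0$ small enough, (2.1) with $t_0=b_0$ yields $b^2\le C\sqrt R$. Hence $R\ge cb^4\ge cn^{-4/5}$. ∎

For the true estimators we need a standard pilot. Divide $S$ into equal cells of length $\ell$, where $\ell/\ell_n\to\infty$. On $\mathcal E_n'$, let $\check r$ be the least squares polynomial of degree less than $\beta$ on each cell, fitted to the observations with $i\le n/2$. Put $\check r=0$ off $\mathcal E_n'$.

**Lemma 5.3.** *If $\|r\|_{C^\beta(S)}\le L$, then*
$$E\int_S(\check r-r)^2\le C\Big(\ell^{2\beta}+\frac1{n\ell}\Big).$$
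*For Gaussian errors, also $E\sup_S|\check r-r|^2\le C(\ell^{2\beta}+(\log n)/(n\ell))$.*

**Proof.** A polynomial $Q$ of bounded degree satisfies $|Q|\ge\frac12\sup_U|Q|$ on a subinterval of length $c\ell$ of a cell $U$. On $\mathcal E_n'$ it follows that
$$\sup_UQ^2\le\frac C{n\ell}\sum_{i\le n/2,\ X_i\in U}Q^2(X_i).$$
Apply this to $\check r$ minus a Taylor polynomial of $r$. Least squares is an orthogonal projection, so
$$\sup_U|\check r-r|^2\le C\ell^{2\beta}+CV_U/(n\ell),$$
where $V_U$ is the squared norm of the projected error vector. Given the design, $EV_U\le\lceil\beta\rceil\sigma^2$. For Gaussian errors, $V_U/\sigma^2$ is chi-squared, so $E\max_UV_U\le C\log n$. The complement of $\mathcal E_n'$ contributes $O(n^{-2})$. ∎

**Proof of Theorem 2.3.** For $\beta>15/2$ the class is contained in $\mathcal M(15/2,CL,\kappa)$, so we may assume $\beta\le15/2$. Put $h=n^{-1/(2\beta+1)}$, and take the pilot with $\ell\asymp h$.

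Fix a finite subset of $\mathcal M(\beta,L,\kappa)$ that is $1/n$-dense in the sup norm. Let $g$ be its element nearest to $\check r$ in $L^2(S)$. Then $\|g-r\|_2\le2\|\check r-r\|_2+C/n$, so $E\|g-r\|_2^2\le Ch^{2\beta}$ by Lemma 5.3. Since $g$ depends only on the first half of the sample,
$$E\frac1n\sum_{i>n/2}(g-r)^2(X_i)\le f_1E\|g-r\|_2^2\le Ch^{2\beta}.$$

On $\mathcal E_n''$, draw $\hat{\mathbf h}$ as in Lemma 5.2 with this $g$. Off $\mathcal E_n''$, put all $\hat h_i=\infty$. These bandwidths are honest, because the responses used to construct them receive no weight. Taking expectations in Lemma 5.2 gives $ER_n(\hat{\mathbf h};r)\le Ch^{2\beta}$, uniformly over the class. ∎

**Proof of Theorem 2.4.** The weights are nonnegative and sum to at most one. By the triangle inequality, for every $\mathbf h$,
$$\big|R_n(\mathbf h;r)^{1/2}-R_n(\mathbf h;\check r)^{1/2}\big|\le2|I|^{1/2}\sup_S|\check r-r|.$$
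Hence
$$R_n^*(r)^{1/2}\le R_n(\hat{\mathbf h};r)^{1/2}\le R_n^*(r)^{1/2}+4|I|^{1/2}\sup_S|\check r-r|+n^{-1/2}.$$
The last two terms have second moment $o(n^{-15/16})$. By Theorem 2.1, this is $o(ER_n^*(r))$. Since $\hat{\mathbf h}$ is honest, Minkowski's inequality gives the limit. The final statement follows from Lemma 5.3 with $\ell\asymp((\log n)/n)^{1/(2\beta+1)}$. ∎
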